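# Establishing the Optimality of Bridge Sampling via a Slope Identity: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given draws from two overlapping densities $p_i=q_i/c_i$, bridge sampling estimates $r=c_1/c_2$ with the help of a weight function $\alpha$. For independent draws, with neither sample asymptotically negligible, Meng and Wong (1996) derived the best $\alpha$. It involves the unknown $r$, but they showed that a fixed-point iteration converges to an estimator with the same first-order error. We obtain both the convergence and the efficiency from one observation: on the log scale, the slope of the iteration map is the difference of two weighted averages of the same function. The range of this function makes the map a contraction, and the common limit of the two averages makes the slope vanish in large samples. The proof uses no score function and no variance calculation for the iterative estimator. We also show that the original statement needs two amendments. The distance to the limit always decreases on the log scale, but not always on the original scale. And, for densities with common support, the error formula holds for the actual mean-square error, as opposed to the asymptotic variance, if and only if $q_1/q_2$ has a finite moment of some positive order under $p_1$.

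*Key words and phrases:* Acceptance ratio method, asymptotic variance, bridge sampling, contraction, fixed-point iteration, normalizing constant.

## 1. Motivation and Scope

Bayes factors, missing-data likelihood ratios and free-energy differences all lead to the same computation. Two densities with respect to a common measure have the form $p_i=q_i/c_i$, $i=1,2$. We can evaluate $q_i$, we have draws $w_{i1},\ldots,w_{in_i}$ from $p_i$, and we want $r=c_1/c_2$.

Write $n=n_1+n_2$, $s_i=n_i/n$ and $l_{ij}=q_1(w_{ij})/q_2(w_{ij})$. The standard estimator, which goes back to Bennett (1976), is the limit $\hat r_O$ of the iteration of Meng and Wong (1996, hereafter MW),

$$
\hat r^{(t+1)}=\frac{n_2^{-1}\sum_{j} l_{2j}/(s_1l_{2j}+s_2\hat r^{(t)})}{n_1^{-1}\sum_{j} 1/(s_1l_{1j}+s_2\hat r^{(t)})},\qquad \hat r^{(0)}>0. \tag{1.1}
$$

MW justify this estimator in two steps. Their Theorem 1, which they attribute to Bennett, finds the smallest first-order error in a class of estimators. Their Theorem 2 says that (1.1) converges and that its limit attains this error. We prove both from the beginning. The first already had a short proof, which we only rearrange. The work lies in the second, and that is what we simplify.

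The proofs known to us treat $\hat r_O$ as the root of a score equation, compute its variance, and find that the answer matches the minimum. We compare $\hat r_O$ directly with the optimal estimator, using the same derivative that proves convergence. Section 2 gives this derivative, and Sections 3 and 4 prove the two theorems.

Our statement differs from MW's in two places, both of necessity.

- MW assert that $|\hat r^{(t)}-\hat r_O|$ decreases at every step. We prove this for the logarithms. Section 5 gives a counterexample to the printed inequality and recovers it on a range that includes the case MW wrote out.
- In Section 4, "first-order error" means asymptotic variance, and no moment condition is needed. Section 7 shows that, under common support, the formula also holds for the mean-square error itself, unless that error is infinite at every sample size.

Related work, especially that of Hahn and Then (2010) and Micaletto (2026), is discussed in Section 8.

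## 2. A Slope Identity

Assume that $\Omega=\{q_1>0,\ q_2>0\}$ has positive measure. Integrals over $w$ are taken over $\Omega$, and all weight functions are set to zero outside $\Omega$. Let $E_i$ denote expectation under $p_i$, and let $\bar E_i$ denote the average over the $i$th sample. Whenever $p_1p_2f$ is integrable,

$$
E_2(q_1f)=c_1\int p_1p_2f=r\,E_1(q_2f). \tag{2.1}
$$

This is the identity of Bennett and MW. For any $\alpha$ with $0<|\int p_1p_2\alpha|<\infty$, it suggests the estimator

$$
\hat r_\alpha=\bar E_2(q_1\alpha)\big/\bar E_1(q_2\alpha).
$$

For real $u$, define

$$
\alpha_u=\frac1{s_1q_1+s_2e^uq_2},\qquad \rho_u=s_2e^uq_2\,\alpha_u,\qquad \phi(u)=\log\hat r_{\alpha_u}.
$$

Then (1.1) is the iteration $u\mapsto\phi(u)$ for $u=\log\hat r^{(t)}$. The function $\phi$ is defined as soon as each sample has a draw in $\Omega$. Draws outside $\Omega$ contribute zero to the sums in (1.1).

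Since $\partial\alpha_u/\partial u=-\alpha_u\rho_u$, we have

$$
\boxed{\;\phi'(u)=\frac{\bar E_1(q_2\alpha_u\,\rho_u)}{\bar E_1(q_2\alpha_u)}-\frac{\bar E_2(q_1\alpha_u\,\rho_u)}{\bar E_2(q_1\alpha_u)}.\;} \tag{2.2}
$$

Both terms are weighted averages of $\rho_u$, and $0<\rho_u<1$ on $\Omega$. By (2.1), the two terms become equal when $\bar E_i$ is replaced by $E_i$. The first fact will give convergence, and the second will give efficiency.

## 3. The Best Fixed Choice of $\alpha$

In asymptotic statements, $n\to\infty$ and $s_1$ tends to a limit in $(0,1)$. If $s_1$ merely stays away from 0 and 1, apply the results along subsequences.

Put $m=s_1p_1+s_2p_2$ and

$$
V(\alpha)=\frac1{s_1s_2}\left\{\frac{\int p_1p_2\,m\,\alpha^2}{(\int p_1p_2\,\alpha)^2}-1\right\},\qquad \alpha_O=\frac1m,\qquad D=\int p_1p_2\,\alpha_O .
$$

Note that $0<D\le1/s_1$. The quantity $V(\alpha)/n$ is MW's first-order relative error. For independent draws, the central limit theorem gives (see the Appendix)

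$$
\sqrt n\,(\hat r_\alpha/r-1)\ \xrightarrow{d}\ N\big(0,\lim V(\alpha)\big). \tag{3.1}
$$

This holds for every fixed $\alpha$ with $V(\alpha)<\infty$, and also for $\alpha_O$, which depends on $n$ through $s_1$.

**Theorem 1.** *Among all $\alpha$ with $0<|\int p_1p_2\alpha|<\infty$, the functional $V$ is minimized exactly when $\alpha\propto\alpha_O$ almost everywhere on $\Omega$. Its minimum $V_O$ satisfies*

$$
\frac{V_O}{n}=\frac{D^{-1}-1}{ns_1s_2}=\frac1n\left[\int\Big(\frac1{s_1p_1}+\frac1{s_2p_2}\Big)^{-1}\right]^{-1}-\frac1{n_1}-\frac1{n_2}. \tag{3.2}
$$

**Proof.** Rescale $\alpha$ so that $\int p_1p_2\alpha=D$, which does not change $V(\alpha)$. Integrating $m\alpha^2=2\alpha-\alpha_O+m(\alpha-\alpha_O)^2$ against $p_1p_2$ gives

$$
V(\alpha)=\frac{D^{-1}-1}{s_1s_2}+\frac{1}{s_1s_2D^2}\int p_1p_2\,m\,(\alpha-\alpha_O)^2. \qquad\blacksquare
$$

Let $\lambda=\log r$. Then $\alpha_\lambda=\alpha_O/c_1$, so $\phi(\lambda)=\log\hat r_{\alpha_O}$. Thus the optimal estimator is the result of one step of (1.1) taken from the true value.

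## 4. The Iterated Choice of $\alpha$

Let $a$ and $b$ be the smallest and largest $l_{ij}$ among the draws in $\Omega$, and put

$$
\kappa=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}<1 .
$$

**Theorem 2.** (i) *For any data in which each sample has a draw in $\Omega$, the iteration (1.1) converges to a limit $\hat r_O>0$ that does not depend on $\hat r^{(0)}$, and*

$$
|\log\hat r^{(t+1)}-\log\hat r_O|\le\kappa\,|\log\hat r^{(t)}-\log\hat r_O|,\qquad t\ge0. \tag{4.1}
$$

(ii) *If the draws are independent and $s_1$ has a limit in $(0,1)$, then $\hat r_O$ is defined with probability tending to one, and*

$$
\hat r_O-r=\{1+o_p(1)\}\,(\hat r_{\alpha_O}-r). \tag{4.2}
$$

*Hence $\sqrt n(\hat r_O/r-1)\xrightarrow{d}N(0,\lim V_O)$, so $\hat r_O$ attains the minimum first-order error (3.2).*

**Proof.** (i) With $y=s_2e^u/s_1$, we have $\rho_u(w_{ij})=y/(l_{ij}+y)$ for draws in $\Omega$. Two averages of these numbers differ by at most their range, so (2.2) gives

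$$
|\phi'(u)|\le\frac y{a+y}-\frac y{b+y}=\frac{b-a}{a+b+y+ab/y}\le\frac{b-a}{a+b+2\sqrt{ab}}=\kappa .
$$

Thus $\phi$ is a contraction of the real line. Its iterates converge to its unique fixed point $\hat\lambda=\log\hat r_O$, and (4.1) holds.

(ii) Each sample meets $\Omega$ with probability tending to one. For fixed $u$, the summands in (2.2) are bounded uniformly in $n$, because $q_1\alpha_u\le1/s_1$ and $q_2\alpha_u\le e^{-u}/s_2$. The expectations of the two denominators have positive limits. Chebyshev's inequality and (2.1), with $f=\alpha_u$ and $f=\alpha_u\rho_u$, therefore give

$$
\phi(u)\xrightarrow{p}\lambda,\qquad\phi'(u)\xrightarrow{p}0. \tag{4.3}
$$

The increasing function $u-\phi(u)$ thus tends to $\pm\delta$ at $u=\lambda\pm\delta$, for each $\delta>0$. So its zero $\hat\lambda$ tends to $\lambda$ in probability. By the mean value theorem, for some $\xi$ between $\lambda$ and $\hat\lambda$,

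$$
\phi(\lambda)-\lambda=\{1-\phi'(\xi)\}\,(\hat\lambda-\lambda). \tag{4.4}
$$

Moving $u$ from $\lambda$ to $\xi$ multiplies every value of $\alpha_u$ and $\rho_u$ by a factor between $e^{-|\xi-\lambda|}$ and $e^{|\xi-\lambda|}$. Each weighted average in (2.2) therefore changes by at most $e^{3|\xi-\lambda|}-1=o_p(1)$. Hence $\phi'(\xi)=\phi'(\lambda)+o_p(1)=o_p(1)$.

Now (4.4) says that $\log(\hat r_O/r)=\{1+o_p(1)\}\log(\hat r_{\alpha_O}/r)$. Both logarithms tend to zero in probability, so this is (4.2). The limit law follows from (3.1). $\blacksquare$

This completes the proof of the main result. The remaining sections examine its exact scope.

## 5. A Two-Draw Illustration

In place of (4.1), MW's Theorem 2 states that

$$
|\hat r^{(t+1)}-\hat r_O|<|\hat r^{(t)}-\hat r_O|\qquad\text{whenever }\hat r^{(t)}\ne\hat r_O. \tag{5.1}
$$

Take $n_1=n_2=1$, $l_{11}=16$ and $l_{21}=1$. Then (1.1) is the map $x\mapsto(16+x)/(1+x)$, and $\hat r_O=4$. Starting from $\hat r^{(0)}=1$ gives $\hat r^{(1)}=8.5$. The distance to the limit grows from $3$ to $4.5$, so (5.1) is false in general. In this example $\phi'(\log4)=-3/5=-\kappa$, which also shows that the constant in (4.1) cannot be lowered in general.

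MW prove (5.1) for $\hat r^{(t)}>\hat r_O$ and treat the other case by analogy, but the two cases are symmetric only on the log scale. Their case, and more, follows from (4.1). With $d=|\log(\hat r^{(t)}/\hat r_O)|$, convexity of the exponential gives

$$
|\hat r^{(t+1)}-\hat r_O|\le\hat r_O(e^{\kappa d}-1)\le\kappa\,\hat r_O(e^d-1)=\kappa\max\Big\{1,\frac{\hat r_O}{\hat r^{(t)}}\Big\}\,|\hat r^{(t)}-\hat r_O|.
$$

So (5.1) holds whenever $\hat r^{(t)}>\kappa\,\hat r_O$. In particular, it holds for all large $t$ from any starting value.

## 6. Extensions – When Draws Are Dependent or Iteration Stops Early

The proof of (4.2) used independence only through the law of large numbers. Suppose instead that $\bar E_if\xrightarrow{p}E_if$ for every bounded measurable $f$, as for stationary ergodic Markov chains. Replacing $s_1$ and $s_2$ by their limits changes the summands in (2.2) by factors that tend uniformly to one. So (4.3) still holds, and with it (4.2). Not knowing $r$ therefore costs nothing to first order for such draws either. We do not claim that $\alpha_O$ remains optimal under dependence, or that its error is still (3.2).

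For independent draws and a fixed starting value, two steps of (1.1) already attain the minimum asymptotic variance. Write $u_t=\log\hat r^{(t)}$. Chebyshev's inequality gives $u_1=\lambda+O_p(n^{-1/2})$, and Theorem 2 gives the same for $\hat\lambda$. For some $\xi$ between $u_1$ and $\hat\lambda$,

$$
u_2-\hat\lambda=\phi'(\xi)(u_1-\hat\lambda)=o_p(n^{-1/2}),
$$

because $\phi'(\xi)=o_p(1)$ as before. This instance of the familiar one-step principle agrees with the empirical finding, reported in Section 9 of MW, that two or three iterations are often enough.

## 7. Extensions – When the Mean-Square Error Is Taken Literally

MW express their result through $RE^2(\hat r_O)=E(\hat r_O-r)^2/r^2$, although their argument is one for asymptotic variance. The next theorem settles when the two agree. It assumes common support, as MW do in setting up the iteration. Without that assumption, $\hat r_O$ is undefined with positive probability. The proof is in the Appendix.

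**Theorem 3.** *Suppose that the draws are independent and that $p_1$ and $p_2$ have the same support. Write $l=q_1/q_2$.*

(i) *If $E_1(l^\epsilon)<\infty$ for some $\epsilon>0$, and $s_1$ has a limit in $(0,1)$, then $RE^2(\hat r_O)=V_O/n+o(1/n)$.*

(ii) *If $E_1(l^\epsilon)=\infty$ for every $\epsilon>0$, then $RE^2(\hat r_O)=\infty$ for all $n_1,n_2\ge1$.*

Case (ii) occurs, for example, when $p_1$ is standard Cauchy and $p_2$ is standard normal, since then $l(w)\propto e^{w^2/2}/(1+w^2)$. Theorem 2 still applies to this pair.

## 8. Epilogue – Related Work

The identity (2.1), the optimal weight and the error formula are due to Bennett (1976) and MW. Our proof of Theorem 1 is MW's Cauchy–Schwarz argument written as a completed square. The proof of (3.1) uses their variance calculation.

To prove convergence, MW locate the root of a score function, establish two monotonicity properties of the iteration map $M$, distinguish two cases, and invoke a global convergence theorem. The two properties are that $xM(x)$ increases and $M(x)/x$ decreases. They amount to saying that $\phi$ shortens distances, so Theorem 2(i) is a quantitative form of their observation. For the error, MW compute the variance and the expected derivative of the score, and quote the usual expansion for its root. The single formula (2.2) replaces both arguments, and our proof includes the consistency and remainder steps that the expansion requires.

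The closest precursor of (2.2) that we know is in Hahn and Then (2010). Their convergence diagnostic equals $-\phi'(\hat\lambda)$ in our notation. They show that it lies in $(-1,1)$, note that it tends to zero, and interpret it as a sensitivity of the estimating equation. They take the error formula as known. Our contribution is to use the slope at every $u$, and to show that these two properties prove the theorem. The constant $\kappa$ has the form of Birkhoff's (1957) contraction coefficient. The principle that a parameter can be estimated at no first-order cost when the limit does not depend on it is also classical (e.g., Randles (1982)).

Micaletto (2026) obtains the limit law of $\hat r_O$ by Huber's (1964) device, which turns an event about a root into an event about the sign of a score. That proof bounds the mean and variance of the score at shifted arguments, and then applies the Berry–Esseen theorem. It gives explicit finite-sample bounds, which the proof of Theorem 2 does not. For MW's theorem, however, it requires these extra moment estimates and a separate argument for the convergence of (1.1). We borrow the same device for the tail bounds in Theorem 3.

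Likelihood treatments include Gill, Vardi and Wellner (1988), Geyer (1994), Kong et al. (2003), Shirts et al. (2003) and Tan (2004). Between them they cover several densities and wider notions of efficiency, neither of which we attempt here.

## Appendix

**Proof of (3.1).** Let $I=\int p_1p_2\alpha$. We have

$$
\frac{\hat r_\alpha}r-1=\frac{\bar E_2(p_1\alpha)-\bar E_1(p_2\alpha)}{\bar E_1(p_2\alpha)} .
$$

The denominator is $I+o_p(1)$. The numerator has mean zero and variance

$$
\frac{\int p_1^2p_2\alpha^2-I^2}{n_2}+\frac{\int p_1p_2^2\alpha^2-I^2}{n_1}=\frac{I^2V(\alpha)}n .
$$

Apply the central limit theorem and Slutsky's lemma. For $\alpha=\alpha_O$, the bounds $p_i\alpha_O\le1/s_i$ give Lindeberg's condition, and $I=D$ has a positive limit by dominated convergence. $\blacksquare$

**Proof of Theorem 3.** We use two standard bounds (Hoeffding (1963)). If $T$ is a sum of $n$ independent variables with values in $[0,1]$ and $ET=\mu$, then for $z,k>0$,

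$$
P\{\pm(T-\mu)\ge z\}\le e^{-2z^2/n},\qquad P(T\ge k)\le(e\mu/k)^k. \tag{A.1}
$$

Rescaling $q_1$ rescales $r$ and $\hat r_O$ alike, so take $r=1$. For $x=e^u$, put

$$
T(x)=\sum_{i,j}\frac{s_1l_{ij}}{s_1l_{ij}+s_2x}.
$$

Then

$$
T(x)-n_1=ns_1s_2\{\bar E_2(q_1\alpha_u)-x\bar E_1(q_2\alpha_u)\}. \tag{A.2}
$$

This has the sign of $\phi(u)-u$, which is the sign of $\hat r_O-x$.

(i) We may take $\epsilon\le1$, so that $E_2(l^\epsilon)\le1$ by Jensen's inequality. Each term of $T(x)$ is at most $\{s_1l_{ij}/(s_2x)\}^\epsilon$. Hence $e\,ET(x)/n_1\le Cx^{-\epsilon}$, with $C$ free of $n$ and $x$. Put $K=\max(2,C^{2/\epsilon})$. The second bound in (A.1) gives

$$
P(\hat r_O\ge x)=P\{T(x)\ge n_1\}\le x^{-\epsilon n_1/2},\qquad x\ge K.
$$

For $0<x\le K$, the mean of (A.2) is

$$
ns_1s_2(1-x)\int\frac{p_1p_2}{s_1p_1+s_2xp_2},
$$

and the integral is at least $D/K$. Apply the first bound in (A.1) at $x=1+z$, and also at $x=1-z$ if $z<1$. For some $c>0$ free of $n$, this gives

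$$
P(|\hat r_O-1|\ge z)\le2e^{-cnz^2},\qquad 0<z\le K-1.
$$

Since $\hat r_O>0$ and $K\ge2$, it follows that for large $n$

$$
E(\hat r_O-1)^4\le\int_0^\infty8z^3e^{-cnz^2}\,dz+\int_K^\infty4x^{3-\epsilon n_1/2}\,dx=O(n^{-2}).
$$

Thus $n(\hat r_O-1)^2$ is uniformly integrable for large $n$. By Theorem 2, its mean tends to $\lim V_O$.

(ii) Suppose that $E(\hat r_O^2)<\infty$ for some $n_1,n_2$, and let $L=\min_jl_{1j}$. The equation $T(\hat r_O)=n_1$ implies

$$
\frac{s_1l_{21}}{s_1l_{21}+s_2\hat r_O}\le\sum_j\frac{s_2\hat r_O}{s_1l_{1j}+s_2\hat r_O}\le\frac{n_2\hat r_O}L .
$$

Therefore $L\min(1,l_{21})\le n_2\hat r_O(1+s_2\hat r_O/s_1)$, and the right side has finite mean. Since $l_{21}$ is positive and independent of $L$, we get $EL<\infty$. Markov's inequality then gives

$$
P(l_{11}>x)^{n_1}=P(L>x)\le EL/x .
$$

Hence $E_1(l^\epsilon)<\infty$ for $0<\epsilon<1/n_1$, contrary to the hypothesis. $\blacksquare$

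## References

Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. *J. Comput. Phys.* **22**, 245-268.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85**, 219-227.

Geyer, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical Report 568, School of Statistics, University of Minnesota.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16**, 1069-1112.

Hahn, A. M. and Then, H. (2010). Measuring the convergence of Monte Carlo free-energy calculations. *Phys. Rev. E* **81**, 041117. arXiv:0910.2858.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73-101.

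Kong, A., McCullagh, P., Meng, X. L., Nicolae, D. and Tan, Z. (2003). A theory of statistical models for Monte Carlo integration (with discussion). *J. Roy. Statist. Soc. Ser. B* **65**, 585-618.

Meng, X. L. and Wong, W. H. (1996). Simulating ratios of normalizing constants via a simple identity: a theoretical exploration. *Statist. Sinica* **6**, 831-860.

Micaletto, G. (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. *Ann. Statist.* **10**, 462-474.

Shirts, M. R., Bair, E., Hooker, G. and Pande, V. S. (2003). Equilibrium free energies from nonequilibrium measurements using maximum-likelihood methods. *Phys. Rev. Lett.* **91**, 140601.

Tan, Z. (2004). On a likelihood approach for Monte Carlo integration. *J. Amer. Statist. Assoc.* **99**, 1027-1036.
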